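\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mdframed,fullpage}

\newcommand{\Cad}{C_{\mathrm{ad}}}
\newcommand{\Cna}{C_{\mathrm{na}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Hall}{\mathcal{H}}
\newcommand{\Hlin}{\mathcal{H}_{\mathrm{lin}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The Secrecy Capacity against an Adaptive Eavesdropper Is Uncomputable, Even without Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Secrecy Capacity against an Adaptive Eavesdropper}
\institute{}
\maketitle

\begin{abstract}
We consider wiretap channels with finite alphabets in which the eavesdropper selects one of finitely many memoryless channels before each use, based on what she has observed so far. The channel to the receiver is fixed, and the honest parties have neither a shared key nor feedback. We prove that the secrecy capacity in this model is uncomputable: no algorithm, given the rational transition matrices, approximates it within one bit. This remains true when the receiver's channel is more capable than each of the eavesdropper's channels. It rules out every effective single-letter or finite-letter formula that covers all alphabet sizes and numbers of states. The main step is an encoding along an expander graph which makes it unprofitable for the eavesdropper to switch between different kinds of observation.
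\end{abstract}

\section{The Wiretap Channel with an Adaptive Eavesdropper}\label{sec:overview}

In a wiretap channel, a sender's input $X$ reaches a receiver as $Y$ through a channel $ChR$, and an eavesdropper as $Z$ through a channel $ChA$. The receiver should recover the message and the eavesdropper should learn nothing about it. For two fixed memoryless channels, Wyner~\cite{wyner} and Csisz\'ar and K\"orner~\cite{ck} found the best possible rate, the \emph{secrecy capacity}
\[
\max_{P_{UX}}\big(I(U;Y)-I(U;Z)\big)\ .
\]
For many channels, efficient schemes attain it with semantic security~\cite{btv}.

An eavesdropper can usually influence her own channel, for instance by moving an antenna or by changing a measurement. This is modelled by a family of channels $ChA_q$, where she picks the \emph{state} $q$ for each use. Wiese, N\"otzel and Boche~\cite{wnb} give a multi-letter capacity formula for such arbitrarily varying wiretap channels. Goldfeld, Cuff and Permuter~\cite{gcp} give a single-letter formula when the frequency of each state is prescribed. Both works allow shared randomness and also let the state affect the receiver. H\"anggi, M\'endez Veiga and Wang~\cite{hmw} show that an explicit scheme reaches capacity for prescribed frequencies and strongly symmetric states. They ask what can be obtained without the symmetry.

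In these capacity results the state sequence does not depend on the eavesdropper's observations. Wiese et al.\ assume that the choice of states and the eavesdropping are uncoordinated, and Tahmasbi, Bloch and Yener~\cite[Remark~6]{tby} note that such a dependence would call for different schemes. The issue is also visible in~\cite{hmw}, where the seed of the scheme is sent last so that the adversary cannot tune her channel to it. This raises the question studied here: \emph{what is the secrecy capacity when the eavesdropper may react to everything she has seen?}

We show that no algorithm can answer it. Related negative results concern channels with an internal memory~\cite{epg} or problems with many terminals or variables. Exact feasibility is undecidable for network coding and for the entropy region~\cite{li,ky}, and so is membership in the closure of that region~\cite{yashfe}. Exact constraints on the closure can produce uncomputable optima, while the computability of its unconstrained support function is left open in~\cite{universal}. A Gaussian relay network can have an uncomputable capacity~\cite{gaussian}. We use none of these results. Our setting has one sender, one receiver, one eavesdropper and finitely many memoryless channels.

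\subsection{Our Contribution}

Write $\Cad$ for the secrecy capacity against an adaptive eavesdropper whose choice of states is unconstrained. Throughout, $ChR$ does not depend on the state, and there is no shared key and no feedback. The formal model is in Section~\ref{sec:model}.

\begin{theorem}\label{th:main}
No algorithm takes rational transition matrices $ChR$ and $(ChA_q)_{q\in\mathcal Q}$, with arbitrary finite alphabets and an arbitrary finite state set $\mathcal Q$, and always outputs a rational number within one bit of $\Cad$. This holds even under the promise that $ChR$ is more capable than every $ChA_q$.
\end{theorem}

A single-letter formula does exist if the eavesdropper is non-adaptive, or if `more capable' is strengthened to `less noisy' (Section~\ref{sec:example}). The obstruction therefore comes from adaptivity. The alphabets and the number of states grow with the instance, and we do not exhibit a single channel whose capacity is an uncomputable number.

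The proof has three steps.
\begin{itemize}
\item We turn a repeated prediction game into a wiretap channel whose capacity is the value of the game, up to a known constant and an arbitrarily small error (Lemma~\ref{lem:game}).
\item We design a game in which the sender must produce a source with prescribed entropies (Theorem~\ref{th:reduction}). Each entropy is checked by one kind of state. The difficulty is that the eavesdropper may combine different kinds. We let the sender preview future symbols along an expander graph, and show that combining then costs her more than it gains (Lemma~\ref{lem:commit}).
\item We show that finitely many entropies can force a source to consist, approximately, of permuted copies of one random string (Lemma~\ref{lem:encode}). The error bounds do not depend on the block length. The theorem then follows from the uncomputability of optimization over permutations, due to Bowen, Chapman, Lubotzky and Vidick~\cite{bclv,bcv}.
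\end{itemize}

Several ingredients come from elsewhere. Measuring entropy by bets is familiar from repeated games with bounded entropy~\cite{no,gv}. Expanders are a standard way to enforce consistency in reductions~\cite{py}. Lemma~\ref{lem:rigid} combines conditioning on a sparse random sample~\cite{montanari} with a dictatorship test in the spirit of~\cite{prs}.

\paragraph{Outline:}
Section~\ref{sec:background} gives the model and the results we cite. Section~\ref{sec:rate} derives a multi-letter expression for $\Cad$. Section~\ref{sec:channels} carries out the first two steps and Section~\ref{sec:perm} the third. Section~\ref{sec:proof} proves Theorem~\ref{th:main}, and Section~\ref{sec:conclusion} concludes.

\section{Background and Previous Results}\label{sec:background}

\subsection{Notation}

All random variables take finitely many values, and logarithms are to base $2$. We write $X^n=(X_1,\dots,X_n)$, and $X_S=(X_i)_{i\in S}$ for $S\subseteq[n]=\{1,\dots,n\}$. A random subset has \emph{density} $s$ if it contains each element independently with probability $s$. It is \emph{uniform} if $s=1/2$. In $\E\,H(X_S)$ the entropy is computed for each fixed $S$ and then averaged. The variational distance is $d_{\mathrm{var}}$, and $\dist$ is the distance from a vector to a set in the maximum norm. Bit strings are added over $\F$.

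We often use the following fact. If a string of $N$ bits has entropy at least $N-x$, then any $N'$ linearly independent linear forms in these bits have joint entropy at least $N'-x$.

\subsection{Modelling the Adaptive Eavesdropper}\label{sec:model}

A \emph{channel} consists of transition matrices $ChR\colon\mathcal X\to\mathcal Y$ and $ChA_q\colon\mathcal X\to\mathcal Z$ for $q\in\mathcal Q$, where all sets are finite. A \emph{strategy} $w$ is a sequence of functions which select the states as $q_i=w_i(z_1,\dots,z_{i-1})$. It is \emph{non-adaptive} if all these functions are constant. We write $Z_q$ for the output of $ChA_q$, and $Z^n_w$ for the outputs under $w$.

A \emph{scheme} of length $n$ consists of a randomized encoder $\mathcal M\to\mathcal X^n$ and a decoder $\mathcal Y^n\to\mathcal M$, both known to the eavesdropper. Any seed has to travel over the channel. As in~\cite{hmw}, correctness and secrecy are required for arbitrary messages:
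\[
\epsilon_{cor}=\max_m\Pr[m'\ne m]\ ,\qquad
\epsilon_{sec}=\max_w\max_{m,\bar m}\ d_{\mathrm{var}}\big(Z^n_w(m),Z^n_w(\bar m)\big)\ ,
\]
where $m'$ is the decoded message. Randomized strategies do not increase $\epsilon_{sec}$.

\begin{definition}
The capacity $\Cad$ is the supremum of the limiting rates $\frac1n\log|\mathcal M|$ of schemes with $\epsilon_{cor},\epsilon_{sec}\to0$ as $n\to\infty$. The capacity $\Cna$ is defined in the same way with non-adaptive strategies only.
\end{definition}

\begin{definition}
A channel is \emph{more capable} if $I(X;Y)\ge I(X;Z_q)$ for all $P_X$ and $q$. It is \emph{less noisy} if $I(U;Y)\ge I(U;Z_q)$ for all $P_{UX}$ and $q$.
\end{definition}

\subsection{Subgroup Tests}

Let $\mathcal S$ be a finite set of generators. Let $\mathcal B$ be the set of elements of length at most $\rho\ge1$ in the free group on $\mathcal S$, and let $e$ be the identity. An \emph{action} $\sigma$ assigns a permutation $\sigma_s$ of $[n]$ to each generator, for some $n$. It extends to the group by $\sigma_{uu'}=\sigma_u\circ\sigma_{u'}$. A \emph{test} is a function $\varphi$ from the subsets of $\mathcal B$ to the rationals in $[0,1]$. Its value on $\sigma$ is
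\[
\varphi[\sigma]=\frac1n\sum_{i=1}^n\varphi\big(\{u\in\mathcal B:\sigma_u(i)=i\}\big)\ ,
\]
and its \emph{sofic value} is the supremum of $\varphi[\sigma]$ over all $n$ and $\sigma$. The subgroup tests of~\cite{bclv} take this form after averaging over their challenges.

\begin{theorem}[\cite{bclv,bcv}, building on~\cite{mip}]\label{th:sofic}
No algorithm approximates the sofic value of a given test to a given additive accuracy.
\end{theorem}

\subsection{Sums, Linearity and Expanders}

For random variables $X,Y$ in $\F^N$, the \emph{Ruzsa distance} is $d_R[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. Since $H(X'+Y')\ge\max\{H(X),H(Y)\}$, we have $|H(X)-H(Y)|\le2d_R[X;Y]$.

\begin{theorem}[{\cite[Theorem~1.8, Proposition~4.1, Lemma~A.2]{ggmt}}]\label{th:pfr}
Let $X,Y$ be random variables in $\F^N$.
\begin{enumerate}
\item[(a)] There is a variable $U$, uniform on a subspace, with $d_R[X;U]\le6\,d_R[X;Y]$.
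\item[(b)] For every linear map $\pi$, we have $d_R[\pi X;\pi Y]\le d_R[X;Y]$.
\item[(c)] If $X,Y$ are jointly distributed and $Z=X+Y$, then
\[
\sum_zP_Z(z)\,d_R\big[(X|Z{=}z);(Y|Z{=}z)\big]\le3I(X;Y)+2H(Z)-H(X)-H(Y)\ .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Linearity test~\cite{blr,bchks}]\label{th:blr}
Suppose $f\colon\F^n\to\F$ satisfies $f(x)+f(y)=f(x+y)$ with probability at least $1-\beta$ for independent uniform $x,y$. Then $f$ differs from some linear function on at most a fraction $\beta$ of the inputs.
\end{theorem}

\begin{theorem}[Expanders~\cite{gg}, see~\cite{hlw}]\label{th:expander}
Let $d\ge8^6$ be a power of $8$ and let $N$ be a perfect square. There is a $d$-regular multigraph on $[N]$ whose normalized adjacency matrix has operator norm at most $1/2$ on the vectors with sum zero.
\end{theorem}

These graphs are powers of the $8$-regular Gabber--Galil graphs, for which the bound is $5\sqrt2/8$.

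\section{Achievable Rate}\label{sec:rate}

We first express $\Cad$ in terms of mutual information. The arguments in this section are adaptations of known ones. The first lemma uses strong soft covering~\cite{wnb,gcp}, applied to each transcript separately.

\begin{lemma}\label{lem:multi}
For every channel,
\[
\Cad=\sup_n\ \sup_{P_{UX^n}}\ \frac1n\Big(I(U;Y^n)-\max_wI(U;Z^n_w)\Big)\ .
\]
The same holds for $\Cna$ with the maximum taken over non-adaptive $w$.
\end{lemma}
\begin{proof}
Given a scheme, let $U$ be a uniform message. Fano's inequality gives $I(U;Y^n)\ge(1-\epsilon_{cor})\log|\mathcal M|-1$. Continuity of entropy gives $I(U;Z^n_w)\le\epsilon_{sec}\,n\log|\mathcal Z|+1$. This proves `$\le$'.

For `$\ge$', regard $n$ uses as a single use with input $U$, whose states are the admissible $n$-round strategies. It then suffices to achieve $I(X;Y)-R_A$ against adaptive strategies, where $R_A=\max_qI(X;Z_q)$. Fix $\delta>0$ and a large length $N$. For each message $m$, draw $\lceil2^{N(R_A+2\delta)}\rceil$ codewords from $P_X^N$. The encoder sends a uniformly chosen one. If the message rate is below $I(X;Y)-R_A-2\delta$, the expected average decoding error vanishes.

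Let $\bar P_q$ be the law of $Z_q$. For a transcript $(q^N,z^N)$ with $\bar P:=\prod_i\bar P_{q_i}(z_i)>0$, put
\[
\Lambda(x^N)=\prod_i\frac{ChA_{q_i}(z_i|x_i)}{\bar P_{q_i}(z_i)}\ ,\qquad
\Lambda'=\Lambda\cdot\mathbf 1\big[\Lambda\le2^{N(R_A+\delta)}\big]\ .
\]
Under $P_X^N$ we have $\E\Lambda'\le1$. By the Chernoff bound, the average of $\Lambda'$ over the codewords of $m$ is below $\E\Lambda'-2^{-N\delta/4}$ with probability at most $\exp(-2^{N\delta/2}/2)$. There are only exponentially many messages and transcripts. So there is a code with vanishing average error for which this never happens.

Fix a strategy $w$, so that $z^N$ determines $q^N$. For every message, the probability of $z^N$ is at least $\bar P\cdot(\E\Lambda'-2^{-N\delta/4})$. Summed over $z^N$, this common lower bound equals
\[
\Pr\big[\log\Lambda\le N(R_A+\delta)\big]-2^{-N\delta/4}\ ,
\]
where the probability refers to i.i.d.\ inputs and the strategy $w$. The increments of $\log\Lambda$ are bounded and have conditional mean $I(X;Z_{q_i})\le R_A$. By Azuma's inequality the sum tends to $1$, uniformly in $w$. Hence $\epsilon_{sec}\to0$. Discarding the worse half of the messages gives $\epsilon_{cor}\to0$.\qed
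\end{proof}

\begin{lemma}\label{lem:capable}
For a more capable channel, $I(X^n;Y^n)\ge I(X^n;Z^n_w)$ for all $P_{X^n}$ and $w$, and
\[
\Cad=\sup_n\ \sup_{P_{X^n}}\ \frac1n\Big(I(X^n;Y^n)-\max_wI(X^n;Z^n_w)\Big)\ .
\]
\end{lemma}
\begin{proof}
Take $Y^n$ and $Z^n=Z^n_w$ independent given $X^n$. The variable $T_i=(Z^{i-1},Y_{i+1},\dots,Y_n)$ determines $q_i$. Therefore
\[
I(X^n;T_i,Y_i)-I(X^n;T_i,Z_i)=I(X_i;Y_i|T_i)-I(X_i;Z_i|T_i)\ge0\ .
\]
The left-hand sides telescope to $I(X^n;Y^n)-I(X^n;Z^n)$, which proves the first claim. Applied conditionally on $U$, it gives $I(X^n;Y^n|U)\ge I(X^n;Z^n|U)$. So $U=X^n$ is optimal in Lemma~\ref{lem:multi}.\qed
\end{proof}

\begin{mdframed}
\subsection{Example: Two Cases with a Formula}\label{sec:example}
For comparison we record two routine consequences of Lemma~\ref{lem:multi}. Let
\[
\bar C=\min_f\max_{P_{UX}}\Big(I(U;Y)-\sum_qf_q\,I(U;Z_q)\Big)\ ,
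\]
where $f$ ranges over the distributions on $\mathcal Q$. Drawing the states i.i.d.\ from $f$ gives an ordinary wiretap channel with output $(q,Z_q)$. Hence $\Cad\le\Cna\le\bar C$ by~\cite{ck}.

\emph{Non-adaptive eavesdropper.} By the minimax theorem, there is a finite mixture of laws $P_{UX}$, indexed by $V$, with $I(U;Y|V)-I(U;Z_q|V)\ge\bar C-\varepsilon$ for every $q$. Draw $V$ once, and then $n$ conditionally i.i.d.\ pairs $(U_i,X_i)$. With the auxiliary variable $(V,U^n)$, Lemma~\ref{lem:multi} gives $\Cna\ge\bar C-\varepsilon-H(V)/n$. So $\Cna=\bar C$.

\emph{Less noisy channel.} Here $U=X$ is optimal, and $I(X;Y)-I(X;Z_q)$ is concave in $P_X$. Exchanging the minimum and the maximum, and using Lemma~\ref{lem:multi} with $n=1$, gives
\[
\Cad=\bar C=\max_{P_X}\Big(I(X;Y)-\max_qI(X;Z_q)\Big)\ .
\]
\end{mdframed}

\section{From Entropy Profiles to Channels}\label{sec:channels}

This section contains the main construction. It builds a channel whose capacity tells whether a source with prescribed entropies exists.

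\begin{definition}
An \emph{observation system} consists of integers $k,J\ge1$, a \emph{coin} $C$ with a rational distribution on a finite set, and a binary matrix $\Pi_{j,c}$ for each $j\in[J]$ and each coin value $c$. Each matrix has $k$ columns and at most $k$ rows.

A \emph{source} of length $n$ is a random variable $K^n$ in $(\F^k)^n$. It is \emph{linear} if it is uniform on a subspace. With i.i.d.\ coins independent of the source, \emph{observation} $j$ is $O_j=(\Pi_{j,C_i}K_i)_{i\le n}$. The \emph{profile} of the source is the vector $h$ with
\[
h_j=\tfrac1nH(O_j|C^n)\ .
\]
We write $\Hall$ for the closure of the set of profiles of sources of all lengths, and $\Hlin$ for the corresponding set for linear sources.
\end{definition}

Concatenating independent sources averages their profiles, so both sets are convex.

\subsection{Prediction Games}

A \emph{game} is played in rounds. The sender fixes the law of a sequence of pairs $(A_i,V_i)\in\F^a\times\F^L$. In round $i$ the eavesdropper picks a state $q_i$ from a finite set, as a function of her earlier views. A fresh coin $C_i$ with a rational distribution is drawn. She obtains the view
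\[
B_i=\big(C_i,\ A_i,\ \psi_{q_i,C_i}(V_i)\big)
\]
and a rational reward $g_i=g(q_i,B_i)\in[0,L]$. The functions $\psi$ and $g$ are part of the game. One coin value is called \emph{blank}. For it, $\psi$ is constant and the reward is $0$.

The eavesdropper's \emph{payoff} over $n$ rounds is the information she obtains plus her expected reward. The \emph{value} of the game is
\begin{equation}\label{eq:val}
\val=\sup_n\ \sup_{P_{A^nV^n}}\ \frac1n\Big(H(A^n)-\max_w\Big[H(B^n|C^n)+\E\sum_ig_i\Big]\Big)\ .
\end{equation}

To turn a game into a channel, we split $V$ into shares. Fix an integer $r\ge2$. The input is $X=(A,D_0,\dots,D_r)$ with $D_j\in\F^L$, and we define $V=D_0+\dots+D_r$.
\begin{itemize}
\item $ChR$ outputs $A$, a uniform index in $\{0,\dots,r\}$, and all shares except the one with this index.
\item $ChA_q$ outputs the view $B$. With probability $g(q,B)/L$ it also outputs a uniform index $\iota\in\{1,\dots,r\}$ and the share $D_\iota$.
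\end{itemize}

\begin{lemma}\label{lem:game}
If the blank has probability at least $1/(r+1)$, then this channel is more capable and
\[
rL+\val\ \le\ \Cad\ \le\ rL+\val+L/r\ .
\]
\end{lemma}
\begin{proof}
Han's inequality (see~\cite{ct}) gives $I(X;Y)\ge H(A)+\frac r{r+1}H(X|A)$. On a blank the eavesdropper sees only $A$, so $I(X;Z_q)\le H(A)+\frac r{r+1}H(X|A)$. The channel is therefore more capable, and Lemma~\ref{lem:capable} applies.

\emph{Lower bound.} Given $(A^n,V^n)$, choose the shares $D_1,\dots,D_r$ of every round uniformly and independently, and let $D_0$ complete the sum. Any $r$ shares per round are uniform and independent of $(A^n,V^n)$. So $I(X^n;Y^n)=H(A^n)+nrL$.

Fix a strategy for the channel. Decide whether a share is released in round $i$ by comparing $g_i/L$ with an independent threshold $\xi_i$, uniform on a suitable finite grid. Let $R$ consist of all $\xi_i$, all $\iota_i$ and all shares selected by the $\iota_i$, whether released or not. Then $R$ is independent of $(A^n,V^n,C^n)$, and $Z^n$ is a function of $(B^n,R)$. Hence
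\[
I(A^n,V^n;Z^n)\le I(A^n,V^n;B^n|R)=H(B^n|C^n,R)\ .
\]
Given $(A^n,V^n,C^n,\iota^n,\xi^n)$ and $Z^{i-1}$, the output $Z_i$ is determined except for the $L$ bits of a released share. The coins, indices and thresholds are independent of $X^n$. Hence
\[
I(X^n;Z^n|A^n,V^n)\le H(Z^n|A^n,V^n,C^n,\iota^n,\xi^n)\le\E\sum_ig_i\ .
\]
For each value of $R$, the strategy is a strategy for the game. So $I(X^n;Z^n)$ is at most the largest payoff in the game.

\emph{Upper bound.} Take any $X^n$, and let the eavesdropper follow an optimal strategy of the game for the induced $(A^n,V^n)$. Let $\tilde D_i$ be the share selected by $\iota_i$, and let $\Omega$ be the set of rounds in which it is released. Put
\[
\delta=nL-H(\tilde D^n|\iota^n,A^n,V^n)\ .
\]
Given $B^n$, the pair $(\Omega,\iota^n)$ is independent of $X^n$. Given $(A^n,V^n)$, the pair $(C^n,\Omega)$ is independent of $(X^n,\iota^n)$. Thus
\begin{align*}
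I(X^n;Z^n)&=H(B^n|C^n)+H(\tilde D_\Omega|\Omega,\iota_\Omega,B^n)\\
&\ge H(B^n|C^n)+H(\tilde D^n|\Omega,\iota^n,A^n,V^n,C^n)-L\,(n-\E|\Omega|)\\
&=H(B^n|C^n)+\E\sum_ig_i-\delta\ .
\end{align*}
The $r$ cyclic shifts of $\iota^n$ all have the same law, and together they select $D_1,\dots,D_r$ in every round. So $H(X^n|A^n)\le nL+r(nL-\delta)$. The quantity $I(X^n;Y^n)-H(A^n)$ is at most this bound, and also at most $nrL$. Averaging the two bounds with weights $1/r$ and $1-1/r$ gives
\[
I(X^n;Y^n)\le H(A^n)+nrL+nL/r-\delta\ .
\]
In the difference $I(X^n;Y^n)-I(X^n;Z^n)$, the terms $\delta$ cancel.\qed
\end{proof}

\subsection{A Game that Measures Entropies}\label{sec:design}

Fix an observation system, a rational \emph{target} $t\in[0,k]^J$ and an integer $r\ge2$. Put $\ell=2J+3$, and let $d$ be a power of $8$ with $d\ge\max\{8^6,12k\ell\}$. Put
\[
a=2\ell d\ ,\qquad G=9a+5k\ ,\qquad L=10a+6k\ .
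\]
The first $a+k$ bits of $V_i$ are read as $(F_i,K_i)$, and the rest is ignored. Here $K_i\in\F^k$ is a source symbol, and the \emph{preview} $F_i$ consists of $2\ell$ \emph{tracks} of $d$ bits each. The coin of the game is blank with probability $1/r$. Otherwise it is the coin of the system.

There are \emph{modes} $\theta=0,1,\dots,2J+1$. Modes $j+1$ and $J+j+1$ are assigned observation $j$ and the target $\tau_\theta=t_j$. Modes $0$ and $1$ have no observation, and $\tau_\theta=0$. On a non-blank coin $c$, mode $\theta$ shows the following bits in order:
\begin{enumerate}
\item all of $A_i$;
\item exactly $\ell+\theta$ tracks of $F_i$, namely the last ones if $\theta=0$ and the first ones otherwise;
\item the bits $\Pi_{j,c}K_i$, if the mode is assigned observation $j$.
\end{enumerate}
Modes $0$ and $1$ together show every track.

A state consists of a mode and a \emph{predictor}. The predictor is a function which guesses each shown bit from the coin and the bits shown before it in the same round. There are finitely many states. Mode $\theta$ has the \emph{price} $p_\theta=2\theta/\ell$. If the predictor makes $x$ wrong guesses in a non-blank round, the reward is
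\[
g=\gamma_\theta-2p_\theta\,x\ ,\qquad\text{where }\gamma_\theta=G-(1-p_\theta)(a+\tau_\theta)\ .
\]
We have $1/\ell\le|1-p_\theta|\le1$, and $p_\theta<1$ exactly when $\theta\le J+1$. Since $x\le2a+k$ and $8a+4k\le\gamma_\theta\le L$, the reward lies in $[0,L]$.

An unpredictable bit gives the eavesdropper one bit of information and costs her $p_\theta$ in expected reward. So a mode with $p_\theta<1$ gains when its observation has too much entropy, and a mode with $p_\theta>1$ gains when it has too little.

\begin{lemma}\label{lem:sound}
The game satisfies $a-G-\val\ge\dist(t,\Hall)/(3\ell)-2L/r$.
\end{lemma}
\begin{proof}
Fix a law of $(A^n,V^n)$, and let $v$ be the quantity under the suprema in~\eqref{eq:val}. Put $\zeta=a-G-v+2L/r$.

Let the eavesdropper use mode $\theta$ throughout, and let her always guess the likelier value of a bit given all she has seen. Write $b=H(B^n|C^n)$. By the chain rule, $b$ is the sum of the conditional entropies of the shown bits. The probability of a wrong guess is at most half the conditional entropy of the bit. So she makes at most $b/2$ wrong guesses on average. Her payoff is at least $(1-p_\theta)b+n\gamma_\theta-nL/r$, where the last term accounts for the blanks.

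Let $b_\theta$ be the joint entropy of the tracks and the observation of mode $\theta$ over all $n$ rounds, without blanks, given $A^n$ and the coins. A blank removes at most $L$ bits, so $|b-H(A^n)-b_\theta|\le nL/r$. Therefore
\[
nv\le p_\theta H(A^n)-(1-p_\theta)b_\theta-n\gamma_\theta+2nL/r\ .
\]
Using $H(A^n)\le na$, we obtain for every mode
\[
(1-p_\theta)\big(b_\theta/n-\tau_\theta\big)\le\zeta\ .
\]

Mode $0$ shows that $\zeta\ge0$. Modes $0$ and $1$ give $H(F^n|A^n)\le b_0+b_1\le2\ell\zeta n$. With $C^n$ now denoting the coins of the system, modes $j+1$ and $J+j+1$ give
\begin{align*}
H(O_j|A^n,C^n)&\le b_{j+1}\le n(t_j+\ell\zeta)\ ,\\
H(O_j|A^n,C^n)&\ge b_{J+j+1}-H(F^n|A^n)\ge n(t_j-3\ell\zeta)\ .
\end{align*}
The vector with entries $\frac1nH(O_j|A^n,C^n)$ is an average of the profiles of the sources $(K^n|A^n{=}\alpha)$. It therefore lies in $\Hall$, and $\dist(t,\Hall)\le3\ell\zeta$.\qed
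\end{proof}

\subsection{Committing the Eavesdropper to One Mode}

A source with the right profile handles an eavesdropper who never changes her mode. By itself it does not handle one who does: half of each of two observations may reveal both of them completely.

The sender uses the previews to prevent this. A mode with a higher price shows more tracks, so in it the eavesdropper pays in advance for more future bits of $A$. She recovers this payment in full only if her price is still as high when these bits arrive. If the previews follow the edges of an expander, her net loss is proportional to the number of rounds spent outside her most frequent mode. The constant of proportionality does not depend on the block length.

\begin{lemma}\label{lem:commit}
The game satisfies $a-G-\val\le\dist(t,\Hlin)$.
\end{lemma}
\begin{proof}
Take a linear source of length $N_0$ with profile $h$. Let $N$ be a perfect square divisible by $N_0$, and use $n=N'N$ rounds, divided into $N'$ blocks of length $N$.

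\emph{The sender.} Fill $K^n$ with independent copies of the source. Join each block to the next by the graph of Theorem~\ref{th:expander}. Each round then has $d$ edges to the next block and $d$ edges from the previous one, where these blocks exist. Put $2\ell$ fresh uniform bits on every edge, one for each track. Let $F_i$ consist of the bits on the edges leaving round $i$, and let $A_i$ consist of those on the edges entering it. In the first block $A_i$ is fresh and uniform. In the last block $F_i=0$. Then $H(A^n)=na$.

\emph{The payoff.} We may assume that there are no blanks. Indeed, an eavesdropper without blanks can simulate them, and she obtains at least as much information and reward.

Fix a strategy. Write $\theta_i$ for the mode in round $i$, and $p_i,\tau_i$ for its price and target. Every shown bit is a linear form in independent uniform bits. Call it \emph{new} if it is linearly independent of the forms shown before. Given the past, a new bit is uniform and is guessed wrongly with probability $1/2$. Every other bit is determined. Let $\nu_i$ be the number of new bits in round $i$. Then $H(B^n|C^n)=\E\sum_i\nu_i$, and the payoff is at most
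\begin{equation}\label{eq:payoff}
nG+\E\sum_i(1-p_i)(\nu_i-a-\tau_i)\ .
\end{equation}
Split $\nu_i=\nu_i'+\nu_i''$, where $\nu_i'$ counts bits of $(A_i,F_i)$ and $\nu_i''$ counts bits of the observation. We bound the two parts for every realized sequence of modes and coins. Let $\mu_\beta$ be the number of rounds of block $\beta$ which do not use the most frequent mode of that block.

\emph{The previews.} Put $s_i=\ell+\theta_i$. On an edge $i\to i'$, exactly $s_i$ bits are new in round $i$, and the remaining ones are new in round $i'$. Since $p_{i'}-p_i=2(s_{i'}-s_i)/\ell$,
\[
\sum_i(1-p_i)(\nu'_i-a)=\sum_{i\to i'}s_i\,(p_{i'}-p_i)
=\frac1\ell\sum_{i\to i'}\Big(s_{i'}^2-s_i^2-(s_{i'}-s_i)^2\Big)\ .
\]
By regularity, the terms $s_{i'}^2-s_i^2$ telescope to at most $dN(2\ell)^2$. The last term subtracts at least $1$ for every edge whose ends have different modes.

To count these edges, let $x_\theta$ and $y_\theta$ be the frequencies of mode $\theta$ in blocks $\beta$ and $\beta+1$. By the spectral bound, the fraction of edges between them with equal modes is at most
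\[
\sum_\theta\Big(x_\theta y_\theta+\tfrac12\sqrt{x_\theta(1-x_\theta)y_\theta(1-y_\theta)}\Big)
\le\frac14\sum_\theta\big(x_\theta+x_\theta^2+y_\theta+y_\theta^2\big)
\le1-\frac{1-\max_\theta x_\theta}4\ .
\]
So at least $d\mu_\beta/4$ of these edges have different modes. As $d\ge12k\ell$,
\begin{equation}\label{eq:lock}
\sum_i(1-p_i)(\nu'_i-a)\le4\ell dN-3k\sum_{\beta<N'}\mu_\beta\ .
\end{equation}

\emph{The source.} Consider block $\beta$. For each mode $\theta$, let $R_\theta$ be the rank of the source forms which would be shown, with the same coins, if $\theta$ were used in the whole block. Now let $\theta$ be the most frequent mode. Both $R_\theta$ and $\sum_{i\in\beta}\nu_i''$ exceed the rank contributed by the rounds in mode $\theta$ by an amount in $[0,k\mu_\beta]$. So they differ by at most $k\mu_\beta$. In each of the other $\mu_\beta$ rounds, replacing $(p_i,\tau_i)$ by $(p_\theta,\tau_\theta)$ changes the summand below by at most $2k$. Hence
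\begin{equation}\label{eq:source}
\sum_{i\in\beta}(1-p_i)(\nu''_i-\tau_i)\le3k\mu_\beta+\max_{\theta'}|R_{\theta'}-N\tau_{\theta'}|\ .
\end{equation}
For the last block we use the trivial bound $kN$ instead.

When we add~\eqref{eq:lock} and~\eqref{eq:source}, the terms $\mu_\beta$ cancel. By~\eqref{eq:payoff}, every strategy has a payoff per round of at most
\[
G+\E\max_\theta|R_\theta/N-\tau_\theta|+(4\ell d+k)/N'\ .
\]
For a mode with observation $j$, the rank $R_\theta$ is a sum of $N/N_0$ bounded i.i.d.\ terms of mean $N_0h_j$. For modes $0$ and $1$ it is zero. As $N,N'\to\infty$, the bound tends to $G+\|h-t\|_\infty$. So $\val\ge a-G-\|h-t\|_\infty$.\qed
\end{proof}

\begin{theorem}\label{th:reduction}
There is an algorithm which takes an observation system, a rational target $t\in[0,k]^J$ and a rational $\varepsilon>0$, and outputs a more capable channel with rational entries and an integer $R^*$ such that
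\[
\frac{\dist(t,\Hall)}{6J+9}-\varepsilon\ \le\ R^*-\Cad\ \le\ \dist(t,\Hlin)\ .
\]
\end{theorem}
\begin{proof}
The number $L$ does not depend on $r$. Choose $r\ge\max\{2,3L/\varepsilon\}$ and $R^*=rL+a-G$. Combine Lemmas~\ref{lem:game}, \ref{lem:sound} and~\ref{lem:commit}.\qed
\end{proof}

\section{From Permutations to Entropy Profiles}\label{sec:perm}

We now show that profiles can describe actions of a free group. No channel appears in this section.

\subsection{Reduction to Linear Sources}

Consider a system whose first observation shows the entire source symbol. Its \emph{doubled system} has symbols $(K_i,\bar K_i)\in\F^{2k}$. It has the original observations, applied to $K_i$, and three more, which show $\bar K_i$, $K_i+\bar K_i$ and $(K_i,\bar K_i)$. Denote its sets of profiles by $\Hall'$ and $\Hlin'$. For a target $t$, put $t'=(t,t_1,t_1,2t_1)$.

\begin{lemma}\label{lem:linear}
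We have $\dist(t',\Hlin')\le2\dist(t,\Hlin)$ and $\dist(t,\Hlin)\le160\dist(t',\Hall')$.
\end{lemma}
\begin{proof}
For the first claim, take two independent copies of a linear source.

For the second, let $(K^n,\bar K^n)$ have a profile within $\varepsilon$ of $t'$, and put $Z=K^n+\bar K^n$. Then $I(K^n;\bar K^n)\le3\varepsilon n$ and $I(K^n;Z)\le3\varepsilon n$. The right-hand side of Theorem~\ref{th:pfr}(c) is at most $13\varepsilon n$. By part~(a), there are linear sources $U_z$ such that $d_R[(K^n|Z{=}z);U_z]$ is at most $78\varepsilon n$ on average over $z$.

For fixed coins, each observation is a linear map. By part~(b), the average profile of the $U_z$ is within $156\varepsilon$ of the average profile of the sources $(K^n|Z{=}z)$. The latter is within $I(K^n;Z)/n\le3\varepsilon$ of the profile of $K^n$, which is within $\varepsilon$ of $t$. The claim follows because $\Hlin$ is convex.\qed
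\end{proof}

\subsection{Recognizing a Permuted Copy}

For random strings $U,V\in\F^n$ and a uniform subset $S$, define
\[
\Delta(U,V)=\tfrac1n\,\E\big[H(U_S|V_S)+H(V_S|U_S)\big]\ .
\]
For a permutation $\sigma$, let $V\circ\sigma=(V_{\sigma(j)})_{j\le n}$. The function $\Delta$ satisfies the triangle inequality, and $\Delta(U\circ\sigma,V\circ\sigma)=\Delta(U,V)$. If two permutations $\sigma,\sigma'$ differ on a fraction $x$ of the points, then $\Delta(V\circ\sigma,V\circ\sigma')\le x$.

Suppose that $V$ is uniform and $U=V\circ\sigma$. For independent subsets $S,T$ of densities $1/4$ and $\eta$, we then have $\E\,H(V_S,U_T)=(\frac14+\frac34\eta)n$. For linear sources, this one number characterizes permuted copies.

\begin{lemma}\label{lem:rigid}
Let $0<\eta<1$, and let $(U,V)$ be uniform on a subspace of $\F^n\times\F^n$. Suppose that
\[
H(U),\,H(V)\ge(1-\eta^2)n\qquad\text{and}\qquad\E\,H(V_S,U_T)\le\big(\tfrac14+\tfrac34\eta+\eta^2\big)n\ ,
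\]
where $S,T$ are independent subsets of densities $1/4$ and $\eta$. Then $\Delta(U,V\circ\sigma)\le1400\eta$ for some permutation $\sigma$.
\end{lemma}
\begin{proof}
Put $\phi_{j,T}(S)=1-H(U_j|V_S,U_T)$. By linearity this is $0$ or $1$, and it equals $1$ exactly when $(V_S,U_T)$ determines $U_j$. It is monotone in $S$. We will show that it is usually close to the indicator that $S$ contains one particular point. Below, $j$ is uniform in $[n]$.

\emph{Step 1: a quarter of $V$ determines a quarter of $U$.} We have $\E\,H(V_S)\ge(\frac14-\eta^2)n$, so $\E\,H(U_T|V_S)\le\eta(\frac34+2\eta)n$. On the other hand,
\[
\E\,H(U_T|V_S)\ge\E\sum_{j\in T}H(U_j|V_S,U_{T\setminus\{j\}})\ge\eta\sum_{j=1}^n\E\,H(U_j|V_S,U_T)\ .
\]
Hence $\Pr[\phi_{j,T}(S)=1]\ge\frac14-2\eta$.

\emph{Step 2: complementary sets rarely determine the same bit.} Fix any $T$ and $S$. Let $\mathcal J$ be the set of $j$ with $\phi_{j,T}(S)=\phi_{j,T}(S^c)=1$. Then
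\[
|\mathcal J|-\eta^2n\le H(U_{\mathcal J})\le I(V_S,U_T\,;V_{S^c},U_T)\le2|T|+\eta^2n\ .
\]
So for random $j$ and $T$, both values are $1$ with probability at most $4\eta$.

\emph{Step 3: locating each bit.} Partition $[n]$ into $S_1,\dots,S_4$ by placing each point independently and uniformly. Write $\phi=\phi_{j,T}$ and $S_{\alpha\beta}=S_\alpha\cup S_\beta$. There are three ways to split the four parts into two pairs. Call an outcome \emph{bad} if, for one of them, $\phi$ equals $1$ on both unions. By Step~2 this has probability at most $12\eta$.

Call an outcome \emph{good} if it is not bad and $\phi(S_\alpha)=1$ for some $\alpha$. By monotonicity, this $\alpha$ is then unique, and $\phi$ equals $1$ on a union of two parts exactly when $S_\alpha$ is one of them. By Step~1, an outcome is good with probability at least $4(\frac14-2\eta-12\eta)=1-56\eta$. Good outcomes satisfy
\begin{equation}\label{eq:good}
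\phi(S_{12})+\phi(S_{13})\equiv\phi(S_{23})\pmod2\ ,\qquad\phi(S_{12})+\phi(S_{34})=1\ .
\end{equation}

Fix $j$ and $T$, and let $\beta_{j,T}$ be the conditional probability that the outcome is not good. The sets $S_{12}$ and $S_{13}$ are independent and uniform, and $S_{23}$ is their symmetric difference. By Theorem~\ref{th:blr} there is a set $\mathcal I$ such that $\phi(S)\equiv|\mathcal I\cap S|\pmod2$, except with probability $\beta_{j,T}$ over a uniform $S$.

Suppose $\beta_{j,T}<1/4$. If $\mathcal I$ were empty, the second identity in~\eqref{eq:good} would hold with probability below $1/2$, which is impossible. If $|\mathcal I|\ge2$, vary two points of $\mathcal I$ and fix the rest of $S$. A monotone function differs from the parity on at least one of the four resulting sets, which is again impossible. So $\mathcal I$ is a single point, which we call $\tau(j)$. If $\beta_{j,T}\ge1/4$, choose $\tau(j)$ arbitrarily. In both cases
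\[
\Pr_S\big[\phi_{j,T}(S)\ne\mathbf 1[\tau(j)\in S]\big]\le4\beta_{j,T}\ .
\]
The mean of $|T|+\sum_j4\beta_{j,T}$ is at most $225\eta n$. Fix a set $T$ which attains at most this value, together with its map $\tau$. For uniform $S$, we get
\begin{equation}\label{eq:tau}
\E\,H(U_{\tau^{-1}(S)}|V_S)\le|T|+\E\,\big|\{j:\tau(j)\in S,\ \phi_{j,T}(S)=0\}\big|\le225\eta n\ .
\end{equation}

\emph{Step 4: $\tau$ is almost a permutation.} Let $S'$ agree with $S$ on the image of $\tau$, and with $S^c$ elsewhere. Then $S'$ is uniform and $\tau^{-1}(S')=\tau^{-1}(S)$. Apply the inequality $H(W)\le I(V_S;V_{S'})+H(W|V_S)+H(W|V_{S'})$ to $W=U_{\tau^{-1}(S)}$. Since $I(V_S;V_{S'})\le|S\cap S'|+\eta^2n$, taking expectations and using~\eqref{eq:tau} gives
\[
\tfrac12n-\eta^2n\le\tfrac12|\operatorname{im}\tau|+\eta^2n+450\eta n\ .
\]
So $|\operatorname{im}\tau|\ge(1-904\eta)n$. Changing $\tau$ in at most $904\eta n$ points makes it a permutation $\sigma$, and then $\E\,H(U_{\sigma^{-1}(S)}|V_S)\le(225+452)\eta n$. The reverse conditional entropy is larger by at most $\eta^2n$, because $H(V_S)\le|S|\le H(U_{\sigma^{-1}(S)})+\eta^2n$. Hence $\Delta(U,V\circ\sigma)\le1355\eta$.\qed
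\end{proof}

The next lemma lets us require that two strings are permuted in the same way.

\begin{lemma}\label{lem:same}
Suppose that $H(U,U')\ge(2-\eta^2)n$, and that for permutations $\sigma,\sigma',\sigma''$ each of
\[
\Delta(U,V\circ\sigma)\ ,\qquad\Delta(U',V'\circ\sigma')\ ,\qquad\Delta\big(U+U',(V+V')\circ\sigma''\big)
\]
is at most $\delta$. Then $\sigma$ and $\sigma'$ differ on at most $4(3\delta+\eta^2)n$ points.
\end{lemma}
\begin{proof}
For a uniform $S$, collect the bits $U_j$ with $\sigma(j)\in S$, the bits $U'_j$ with $\sigma'(j)\in S$, and the bits $U_j+U'_j$ with $\sigma''(j)\in S$. Given $(V_S,V'_S)$, their expected entropy is at most $3\delta n$. So their expected entropy is at most $n+3\delta n$.

The collected forms at position $j$ have expected rank $\frac32-\Pr[\sigma(j),\sigma'(j),\sigma''(j)\in S]$. This is $1$ if the three points coincide, and at least $5/4$ otherwise. If they fail to coincide for $x$ positions, the expected entropy is at least $n+x/4-\eta^2n$.\qed
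\end{proof}

\subsection{Encoding a Subgroup Test}\label{sec:encode}

Fix a test $\varphi$ with generators $\mathcal S$ and ball $\mathcal B$ of radius $\rho$, and a rational $0<\eta<1$. We define an observation system. A source consists of bit strings $K^u$ for $u\in\mathcal B$, a string $M$, and strings $M^s$ for $s\in\mathcal S$. A source symbol contains one bit of each. An action $\sigma$ gives the linear \emph{ideal source} in which $K^e$ and $M$ are independent and uniform, and
\[
K^u=K^e\circ\sigma_u\ ,\qquad M^s=M\circ\sigma_s\ .
\]

The \emph{structural observations} have the same profile entries for all ideal sources. We call these their ideal values. The first one shows the entire symbol and has ideal value $2$. For each $u\in\mathcal B$ and $s\in\mathcal S$ with $us\in\mathcal B$, we add the following.
\begin{itemize}
\item Show $(K^{us},M^s)$. The ideal value is $2$.
\item For each of the three pairs $(U,V)=(K^{us},K^u)$, $(M^s,M)$ and $(K^{us}+M^s,K^u+M)$, add three observations. The first two show $U$ and $V$ respectively, and have ideal value $1$. The third shows $V$ with probability $1/4$ and, independently, $U$ with probability $\eta$. Its ideal value is $\frac14+\frac34\eta$.
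\end{itemize}

The \emph{measuring observations} are indexed by a set $\mathcal E\subseteq\mathcal B$ containing $e$ and an integer $1\le\kappa\le|\mathcal E|$. With probability $1-2^{-\kappa}$ they show $(K^u)_{u\in\mathcal E}$, and otherwise nothing. For an ideal source, showing these bits on a set $S$ reveals $K^e$ on $\bigcup_{u\in\mathcal E}\sigma_u(S)$. So the profile entry is
\[
m_{\mathcal E,\kappa}(\sigma)=1-\frac1n\sum_{i=1}^n2^{-\kappa\,\omega_{\mathcal E}(i)}\ ,\qquad\text{where }\omega_{\mathcal E}(i)=\big|\{\sigma_u^{-1}(i):u\in\mathcal E\}\big|\ .
\]

\begin{lemma}\label{lem:encode}
From $\varphi$ one can compute a rational affine function $\Phi$ and a constant $c$, both independent of $\eta$, with the following properties.
\begin{enumerate}
\item[(a)] Every action satisfies $\varphi[\sigma]=\Phi(m(\sigma))$.
\item[(b)] If the structural entries of the profile of a linear source are within $\eta^2$ of their ideal values, then its measuring entries are within $c\eta$ of $m(\sigma)$ for some action $\sigma$.
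\end{enumerate}
\end{lemma}
\begin{proof}
(a) For fixed $\mathcal E$, the numbers $1-m_{\mathcal E,\kappa}$ arise from the distribution of $\omega_{\mathcal E}(i)\in\{1,\dots,|\mathcal E|\}$ through an invertible Vandermonde matrix. So the fraction of points with $\omega_{\mathcal E}(i)=1$ is an affine function of $m(\sigma)$. Since $e\in\mathcal E$, these are the points fixed by all of $\mathcal E$. Inclusion--exclusion gives the distribution of $\{u\in\mathcal B:\sigma_u(i)=i\}$, and hence $\varphi[\sigma]$.

(b) Put $\delta=1400\eta$. Lemma~\ref{lem:rigid} applies to every pair in the structural observations. For each $s$, let $\sigma_s$ be the permutation it gives for $(M^s,M)$. This defines the action. By Lemma~\ref{lem:same}, the permutation for $(K^{us},K^u)$ differs from $\sigma_s$ on at most $13\delta n$ points. Therefore
\[
\Delta(K^{us},K^u\circ\sigma_s)=\Delta(K^{us}\circ\sigma_s^{-1},K^u)\le14\delta\ .
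\]
Following the reduced word of $u$ gives $\Delta(K^u,K^e\circ\sigma_u)\le14\rho\delta$ for all $u\in\mathcal B$.

A set $S$ of density $1-2^{-\kappa}$ is the union of $\kappa$ uniform sets. So replacing each $K^u$ by $K^e\circ\sigma_u$ changes a measuring entry by at most $14\rho\delta\,\kappa|\mathcal E|$. After this replacement the observation shows $K^e$ on $\bigcup_u\sigma_u(S)$. Its entropy is within $\eta^2n$ of the size of this set. We may thus take $c=19600\rho|\mathcal B|^2+1$.\qed
\end{proof}

\section{Uncomputability of the Secrecy Capacity}\label{sec:proof}

\begin{proof}[of Theorem~\ref{th:main}]
Suppose that some algorithm approximates $\Cad$ within one bit for all rational more capable channels.

We first improve its accuracy. Group $N$ uses of a channel into a single use whose states are the $N$-round strategies. The new channel is rational, and it is more capable by Lemma~\ref{lem:capable}. Its schemes and strategies are those of the old channel at lengths divisible by $N$, so its capacity is $N\Cad$. We can therefore approximate $\Cad$ to any accuracy.

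Now take a test $\varphi$ and a rational $0<\eta<1$. Build the system of Section~\ref{sec:encode}, with $J$ observations. Put $c_J=160(6J+27)$ and $\varepsilon=\eta^2/(6c_J)$. For a rational target $t$, apply Theorem~\ref{th:reduction} to the doubled system and $t'$. By Lemma~\ref{lem:linear}, the resulting channel satisfies
\begin{equation}\label{eq:final}
\dist(t,\Hlin)/c_J-\varepsilon\ \le\ R^*-\Cad\ \le\ 2\dist(t,\Hlin)\ .
\end{equation}

Consider the finitely many targets whose structural entries are ideal and whose measuring entries are multiples of $\varepsilon$ in $[0,1]$. For each, estimate $R^*-\Cad$ within $\varepsilon$, and \emph{accept} the target if the estimate is at most $3\varepsilon$. Output the largest value of $\Phi$ on the measuring entries of an accepted target.

For every action $\sigma$, some target is within $\varepsilon$ of the profile of its ideal source. By~\eqref{eq:final} this target is accepted. Conversely, an accepted target has $R^*-\Cad\le4\varepsilon$, and so $\dist(t,\Hlin)\le5c_J\varepsilon<\eta^2$. Some linear source then has a profile within $\eta^2$ of $t$. By Lemma~\ref{lem:encode}(b), the measuring entries of $t$ are within $(c+1)\eta$ of $m(\sigma)$ for some action $\sigma$.

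By Lemma~\ref{lem:encode}(a), the output differs from the sofic value of $\varphi$ by at most $(c+1)\eta\|\Phi\|$, where $\|\Phi\|$ is the sum of the absolute values of the linear coefficients. Neither $c$ nor $\Phi$ depends on $\eta$, so we can reach any given accuracy. This contradicts Theorem~\ref{th:sofic}.\qed
\end{proof}

Call a capacity formula \emph{effective} if it can be evaluated to any accuracy by an algorithm. This includes every expression built from finitely many maxima and minima of rational combinations of entropies, taken over joint laws of finitely many channel inputs and auxiliary variables with finite alphabets. The expression and its cardinality bounds may depend computably on the channel.

\begin{corollary}
For rational more capable channels with arbitrary finite alphabets and state sets, the following hold.
\begin{enumerate}
\item[(a)] No effective formula equals $\Cad$ for all of them, or is always within one bit of it.
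\item[(b)] Every algorithm which lists only true statements of the form `this channel has $\Cad<R$', with $R$ rational, omits some true statement of this form.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate. For (b), evaluating Lemma~\ref{lem:multi} on all rational laws lists lower bounds whose supremum is $\Cad$. A complete list of upper bounds would then allow us to approximate $\Cad$.\qed
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

With a fixed channel to the receiver, the secrecy capacity against a non-adaptive eavesdropper has a single-letter formula. Once she may choose her states from her own past outputs, it cannot be approximated by any algorithm. In particular, no general construction can take a channel and return a secure scheme with a stated rate that is always near capacity. Capacity-achieving constructions for adaptive eavesdroppers need a restriction on the class of channels, and being more capable is not restrictive enough.

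Our channels have very many states. It is open whether the capacity is computable for a bounded number of states, in particular for two. It is also open whether a single rational channel can have an uncomputable capacity in this model.

\end{document}
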